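\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\step}[1]{\medskip\noindent\underline{\smash{#1}}\\}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{On the operator norm of a symmetric random matrix with $\rho$-mixing entries}
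\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H=W/\sqrt N$ be a real symmetric $N\times N$ random matrix, where the entries of $W$ are centered and have bounded moments of all orders. We control their dependence only through the maximal correlation $\rho(r)$ between two sets of entries at distance at least $r$. If $\rho(r_0)$ is bounded away from one for a single fixed $r_0$, then $\|H\|$ is bounded by a constant with very high probability. Assume further that $\rho(r)\leq Cr^{-s}$ for some $s>0$ and that $\E H^2$ is polynomially close to the identity. For $s>1/2$, the norm then converges to $2$ in probability. For $s\leq1/2$, outliers can occur, but the norm is asymptotically at most $5/\sqrt6$, and this constant is optimal.
\end{abstract}

\noindent\textbf{AMS Subject Classification (2020):} 60B20, 60G60.

\section{Introduction}
Let $W$ be a real symmetric $N\times N$ random matrix with centered entries of order one, and set $H=W/\sqrt N$. If the entries are i.i.d.\ up to the symmetry, with unit variance and finite fourth moment, then $\|H\|\to2$ (see~\cite{BY}). For correlated entries, Erd\H{o}s, Kr\"uger and Schr\"oder~\cite{EKS} proved local laws and the absence of outliers. Their Assumption~(CD) has two parts. The first is a two-point condition: the covariance of any two square integrable functions of $W$ decays like $r^{-s}$, $s>12$, in the distance $r$ between their supports. The second bounds every higher cumulant by a product over a minimal spanning tree. Reker~\cite{Reker} imposed both parts on single entries only, lowered the exponent to $s>2$, and showed by the moment method that $\|H\|\leq N^\epsilon$ with very high probability. Conditions on cumulants of all orders also underlie~\cite{EHR}. Other sharp bounds on the norm use a specific mechanism generating the matrix. They concern Gaussian matrices~\cite{BBvH}, sums of independent matrices~\cite{BvH}, $\psi$-mixing Markov chains~\cite{vWS}, or bounded causal functions of an i.i.d.\ field with exponentially decaying memory~\cite{BDM}.

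\medskip
We ask what remains if the spanning tree condition of~\cite{EKS,Reker} is dropped. \emph{How large can $\|H\|$ be if only the two-point condition, for arbitrary functions, is assumed?} The norm is usually read off from moments of high order, and the two-point condition gains just one small factor in a cumulant, however many entries are involved. To our knowledge, the question has not been considered before.

\medskip
The answer has three parts, all for entries with bounded moments. First, no decay is needed for boundedness. If the maximal correlation at one fixed distance is bounded away from one, then $\|H\|\leq C$ with very high probability, without a factor $N^\epsilon$ or $\log N$. Second, under the normalization $\E H^2\approx1$, decay with any exponent $s>1/2$ forces $\|H\|\to2$, and this fails at $s=1/2$. Third, under the same normalization, the worst possible norm is the same for all $0<s\leq1/2$, namely
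\[
\frac5{\sqrt6}=2.0412\ldots
\]
This number comes from extremal graph theory. An outlier at $\lambda+\lambda^{-1}$ can be detected from the entries on a subgraph of spectral radius $\mu N$ when $\lambda^2\mu>1$, and two disjoint sets of entries that both detect it are strongly correlated. A graph and its complement can both have $\mu=2/3$, but by a theorem of Terpai~\cite{Terpai} they cannot both exceed this value. Hence the critical value is $\lambda^2=3/2$.

\medskip
The assumptions and results are given in the next two subsections, and the three theorems are proved in Sections~\ref{sec-bounded}, \ref{sec-edge} and~\ref{sec-example}, respectively.

\subsection{Notation and Assumptions}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean or Hilbert--Schmidt norm, and $\tr$ for the unnormalized trace. For a random vector or matrix $Y$, the symbol $\|Y\|_{L^q}$ denotes the $L^q$ norm of its Euclidean or operator norm, respectively, and $\Var Y=\E\|Y-\E Y\|_2^2$. Constants $c,C>0$ may vary between lines. Like the constants in the assumptions, they do not depend on $N$, which is taken large in the proofs. An event holds \emph{with very high probability} (w.v.h.p.) if its complement has probability $O(N^{-D})$ for every $D>0$.

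\begin{assumption}[A1]
The entries of $W$ have mean zero.
\end{assumption}
\begin{assumption}[A2]
For every $q\in\N$ there is a constant $\mu_q$ with $\max_{a,b}\E|W_{ab}|^q\leq\mu_q$.
\end{assumption}

We label the entries by unordered pairs $\alpha=ab$ and use the distance from~\cite{Reker},
\[
d(ab,a'b')=\min\{|a-a'|+|b-b'|,\ |a-b'|+|b-a'|\}.
\]
For a set $S$ of labels, let $W_S=(W_\alpha)_{\alpha\in S}$.

\begin{definition}[Maximal correlation]
For $r\geq1$, let $\rho(r)\geq0$ be the smallest number such that
\[
|\mathrm{Cov}(f(W_S),g(W_{S'}))|\leq\rho(r)\sqrt{\Var f(W_S)\,\Var g(W_{S'})}
\]
for all sets of labels with $d(S,S')\geq r$ and all square integrable $f,g$.
\end{definition}

This is the interlaced mixing coefficient, often denoted by $\rho^*$ (see~\cite{Bradley}). We use it in two ways, the second of which implies the first.

\begin{assumption}[M1]
There are $r_0\in\N$ and $\rho_0<1$ with $\rho(r_0)\leq\rho_0$.
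\end{assumption}
\begin{assumption}[M2]
There are $s>0$ and $C_\rho$ with $\rho(r)\leq C_\rho r^{-s}$ for all $r\geq1$.
\end{assumption}

For $s>12$, (M2) is the two-point part of Assumption~(CD) in~\cite{EKS}. To speak about the value of the norm, we also need a normalization.

\begin{assumption}[N]
There are $c,C>0$ with $\|\E H^2-1\|\leq CN^{-c}$.
\end{assumption}

This holds for uncorrelated entries of unit variance, but it allows correlations as well. It only concerns the matrix $T=N\E H^2$ from which the leading terms in~\cite{Reker} are built.

\subsection{Statement of the Main Results}
\begin{theorem}\label{thm-bounded}
Assume (A1), (A2) and (M1). There is a constant $C_0$ such that, for all $D>0$ and $N\in\N$,
\[
\P(\|H\|>C_0)\leq C(D)N^{-D}.
\]
\end{theorem}

\begin{theorem}\label{thm-edge}
Assume (A1), (A2), (N), and (M2) with exponent $s>0$. Let $\epsilon>0$.
\begin{itemize}
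\item[(a)] With very high probability, $2-\epsilon\leq\|H\|\leq5/\sqrt6+\epsilon$.
\item[(b)] We have $\P(\|H\|>2+\epsilon)\leq C(\epsilon)N^{1-2s+\epsilon}$. In particular, $\|H\|\to2$ in probability if $s>1/2$.
\end{itemize}
\end{theorem}

Neither the constant $5/\sqrt6$ nor the exponent $1/2$ can be lowered.

\begin{theorem}\label{thm-example}
Let $2<\theta<5/\sqrt6$. There are symmetric random matrices $W$, with entries uniform on $\{-1,1\}$ and pairwise independent up to the symmetry, such that
\[
\rho(1)\leq C(\theta)N^{-1/2}\qquad\text{and}\qquad\|H\|\to\theta\ \text{ in probability}.
\]
They satisfy (A1), (A2), (N), and (M2) for every $s\leq1/2$.
\end{theorem}

\begin{remark}
Our conditions test arbitrary functions, two at a time, whereas those of~\cite{Reker} test single entries, arbitrarily many at a time. Theorem~\ref{thm-bounded} is therefore not a formal strengthening of the result in~\cite{Reker}. Compared with~\cite[Cor.~2.3]{EKS}, Theorem~\ref{thm-edge}(b) replaces $s>12$ by the optimal $s>1/2$ and needs no condition on higher cumulants. On the other hand, that corollary allows general expectations and covariances and has stronger error bounds. We do not determine the location of the spectral edge without~(N).
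\end{remark}

\subsection{Setup for the Proofs}
Let $F$ and $G$ take values in a Euclidean space and depend on sets of entries at distance at least $r$. Summing over coordinates and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{cov}
|\E\langle F,G\rangle-\langle\E F,\E G\rangle|\leq\rho(r)\sqrt{\Var F\,\Var G}.
\end{equation}
By (A2), there is $K=N^{o(1)}\geq1$ with $\max_\alpha\P(|W_\alpha|>K/2)=O(N^{-D})$ for all $D$. Set the entries of modulus larger than $K/2$ to zero and recenter. This does not increase $\rho$, it changes $\E H^2$ by $O(N^{-D})$, and w.v.h.p.\ it changes $H$ by $O(N^{-D})$. In Sections~\ref{sec-bounded} and~\ref{sec-edge} we thus assume
\[
|W_\alpha|\leq K=N^{o(1)}.
\]
Both upper bounds come from applying~\eqref{cov} to two \emph{randomly chosen} sets of entries. For scalar sums, this device goes back to Bradley~\cite{Bradley} and Bryc and Smole\'nski~\cite{BS}. In Section~\ref{sec-bounded} we choose the entries locally and obtain a Poincar\'e inequality for a thinned version of $H$. In Section~\ref{sec-edge} we choose a principal submatrix and its complement, and we follow the outliers of $H$ into both parts.

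\section{Proof of Theorem~\ref{thm-bounded}}\label{sec-bounded}
Throughout this section, we assume (A1), (A2) and (M1).

\subsection{Thinning the Matrix}
Let $u=(u_\beta)$ be independent variables, one for each label, uniform on $[-1,1]$ and independent of $W$. For $t\in[0,1/3]$, let $\zeta_\beta$ be the continuous nondecreasing function of $u_\beta$ with law
\[
(1-t)\big(\tfrac34\delta_0+\tfrac14\mathrm{Leb}_{[0,1]}\big)+t\delta_1.
\]
This function is $3$-Lipschitz and vanishes on $[-1,0]$. Define the symmetric matrix $X=X_t$ by
\[
X_\alpha=H_\alpha\prod_{\beta:\,d(\alpha,\beta)<r_0}\zeta_\beta .
\]
The number of factors is bounded. All estimates below are uniform in $t$.

\begin{lemma}\label{lem-poincare}
For every $C^1$ map $F$ from the symmetric matrices to a Euclidean space,
\begin{equation}\label{poincare}
\Var F(X)\leq C\,\E\sum_\alpha H_\alpha^2\|\partial_\alpha F(X)\|_2^2.
\end{equation}
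If $F$ is real-valued and $q\geq2$, then
\begin{equation}\label{poincare-q}
\|F(X)-\E F(X)\|_{L^q}\leq Cq\max_\alpha\|H_\alpha\|_{L^\infty}\,\|\nabla F(X)\|_{L^q}.
\end{equation}
\end{lemma}

\begin{proof}
Define $X'$ like $X$, with $-u$ in place of $u$. If $X'_\beta\neq0$, then $u_\beta<0$, so $X_\alpha=0$ whenever $d(\alpha,\beta)<r_0$. Given $u$, the matrices $X$ and $X'$ thus depend on sets of entries at distance at least $r_0$. Put $G=F(X)-\E[F(X)|u]$ and define $G'$ likewise. By~\eqref{cov}, $\E\langle G,G'\rangle\leq\rho_0\E\|G\|_2^2$. Since $X$ and $X'$ have the same law given $W$,
\[
2(1-\rho_0)\E\|G\|_2^2\leq\E\|G-G'\|_2^2\leq\E\|F(X)-F(X')\|_2^2\leq4\,\E\Var(F(X)|W).
\]
By Jensen's inequality and the independence of $u$ and $W$, also $\Var\E[F(X)|u]\leq\E\Var(F(X)|W)$. Hence $\Var F(X)\leq C\,\E\Var(F(X)|W)$. The Poincar\'e inequality for $u$ on the cube and the chain rule now give~\eqref{poincare}.

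The passage to~\eqref{poincare-q} is standard (see~\cite{AS}). It suffices to treat powers of two. Let $g=F(X)-\E F(X)$ and $q\geq4$. Applying~\eqref{poincare} to $g^{q/2}$ and using H\"older's inequality yields
\[
\|g\|_{L^q}^2\leq\|g\|_{L^{q/2}}^2+Cq^2\max_\alpha\|H_\alpha\|_{L^\infty}^2\|\nabla F(X)\|_{L^q}^2,
\]
which we iterate down to $q=2$.
\end{proof}

By mollification, \eqref{poincare-q} extends to Lipschitz functions, with the Lipschitz constant in place of the gradient. We return from $X$ to $H$ by extrapolating in $t$.

\begin{lemma}\label{lem-extrapolate}
Let $F$ be a scalar, vector or matrix polynomial of degree at most $k$, where $k\geq1$. Then $\|F(H)\|_{L^q}\leq C^k\sup_t\|F(X_t)\|_{L^q}$ for all $q\geq1$. The same holds if both $F(H)$ and $F(X_t)$ are centered.
\end{lemma}

\begin{proof}
For $j\geq1$, the moment $\E\zeta_\beta^j$ is an affine function of $t$ whose value at $t=1$ is one. Hence $\E[F(X_t)|W]$ is a polynomial in $t$ of degree at most $n=Ck$, and its value at $t=1$ is $F(H)$. Lagrange interpolation at the points $t_j=j/(3n)$ gives
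\[
F(H)=\sum_{j=0}^na_j\E[F(X_{t_j})|W],\qquad\sum_j|a_j|\leq\sum_j\frac{(3n)^n}{j!(n-j)!}\leq(6e)^n.
\]
Both claims follow from Jensen's inequality.
\end{proof}

We record two consequences. For linear $F$, we get $\E\langle\bx,X\by\rangle^2+\E\langle\bx,H\by\rangle^2\leq C/N$ for all unit vectors $\bx,\by$. Writing $\cS[M]=\E HMH$, this implies
\begin{equation}\label{flat}
\|\E X^2\|\leq C,\qquad\|\cS[Q]\|\leq C\rank(Q)/N
\end{equation}
for every orthogonal projection $Q$. Next, the two lemmas use only (M1), so they apply to the matrix with entries $W_{ab}^4/N$. Taking for $F$ a row sum and using (A2), we obtain
\begin{equation}\label{rows}
\max_a\frac1N\sum_bW_{ab}^4\leq C\qquad\text{w.v.h.p.}
\end{equation}

\subsection{Counting Large Eigenvalues}
\begin{proof}[Proof of Theorem~\ref{thm-bounded}]
Let $x_i$ and $\bv_i$ be the eigenvalues and orthonormal eigenvectors of $X$. For $f\in C^1(\R)$, let $f[x,y]$ be the divided difference, with $f[x,x]=f'(x)$. In the eigenbasis, the derivative of $f(X)$ acts as entrywise multiplication by $f[x_i,x_{i'}]$. Therefore,
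\begin{equation}\label{energy}
\sum_\alpha H_\alpha^2\|\partial_\alpha f(X)\|_2^2\leq2\sum_{i,i'}f[x_i,x_{i'}]^2w_{ii'},\qquad w_{ii'}=\sum_{a,b}H_{ab}^2\bv_i(a)^2\bv_{i'}(b)^2.
\end{equation}
Let $Q$ project onto the span of $(\bv_{i'})_{i'\in J}$. Since $\sum_bQ_{bb}^2\leq|J|$, on the event~\eqref{rows} we have, for all $i$ and $J$,
\begin{equation}\label{weights}
\sum_{i'\in J}w_{ii'}\leq\max_a\sum_bH_{ab}^2Q_{bb}\leq C(|J|/N)^{1/2}.
\end{equation}

Let $L\geq1$ be a large constant and $L_j=L\sum_{i=1}^ji^{-2}<2L$, with $L_0=0$. Denote by $\nu_j$ the fraction of eigenvalues with $|x_i|\geq L_j$. For $j\geq1$, choose a smooth function $f_j$ with values in $[0,1]$ that vanishes for $|x|\leq L_j$, equals one for $|x|\geq L_{j+1}$, and satisfies $|f_j'|\leq Cj^2/L$. Put $p_0=1$ and $p_j=\E\frac1N\tr f_j(X)^2$, so that $\E\nu_j\leq p_{j-1}$. We show by induction that
\begin{equation}\label{induction}
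p_j\leq2^{-j}\qquad\text{for }j\leq\lceil2\log_2N\rceil.
\end{equation}
Assume this for all indices below $j$. By~\eqref{poincare-q}, applied to the functions $\frac1N\tr f_{l-1}(X)^2$, w.v.h.p.\ we have $\nu_l\leq2^{1-l}+N^{-1/2}$ for all $l\leq j$. This is trivial for $l\leq1$.

Let $|x|\geq|y|$. Then $f_j[x,y]=0$ unless $|x|\geq L_j$. If $l\leq j-1$ is maximal with $|y|\geq L_l$, then $|f_j[x,y]|\leq C(l+1)^2/L$. For $l=j-1$, this is the bound on $f_j'$, and otherwise it follows from $|x-y|\geq L_{l+2}-L_{l+1}$. By~\eqref{energy}, \eqref{weights} and the symmetry of $w$, w.v.h.p.
\[
\frac1N\sum_\alpha H_\alpha^2\|\partial_\alpha f_j(X)\|_2^2\leq\frac C{L^2}\nu_j\sum_{l<j}(l+1)^4\nu_l^{1/2}\leq\frac C{L^2}\nu_j.
\]
Moreover, $0\leq f_j(x)\leq x^2/L^2$, so~\eqref{flat} gives $\|\E f_j(X)\|\leq C/L^2$ and $\frac1N\tr(\E f_j(X))^2\leq CL^{-2}\E\nu_j$. Inserting both bounds into~\eqref{poincare} for $F=f_j(X)$, we find
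\[
p_j\leq CL^{-2}p_{j-1}+O(N^{-3}).
\]
Here $C$ does not depend on $L$ or $j$, so~\eqref{induction} follows for large $L$.

In particular, $\P(\|X\|\geq2L)\leq1/N$. As the norm is Lipschitz, \eqref{poincare-q} and Lemma~\ref{lem-extrapolate} yield
\begin{equation}\label{norm-moments}
\|X\|_{L^q}+\|H\|_{L^q}\leq C\qquad\text{for }q\leq N^{1/3}.
\end{equation}
Markov's inequality with $q=N^{1/3}$ completes the proof.
\end{proof}

For later use, we show that small blocks of $H^k$ concentrate in norm. The use of a Poincar\'e inequality for trace moments is in the spirit of~\cite{ABY,HT}.

\begin{lemma}\label{lem-blocks}
Let $Q$ be a deterministic orthogonal projection of rank $n$, let $1\leq k\leq\log N$, and let $q=\lceil\log N\rceil$. Then
\[
\|Q(H^k-\E H^k)Q\|_{L^{2q}}\leq C^kqK\sqrt{n/N}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-extrapolate}, it suffices to bound the $n\times n$ matrix $Y=Q(X^k-\E X^k)Q$. Its derivative with respect to $X$ has norm at most $\Lambda=k\|X\|^{k-1}$ between the Hilbert--Schmidt spaces, and $\|\Lambda\|_{L^{2q}}\leq C^k$ by~\eqref{norm-moments}. For a $C^1$ map $G$ with differential $DG$, \eqref{poincare} thus gives
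\[
\Var G(Y)\leq CK^2N^{-1}\E\big[\Lambda^2\|DG(Y)\|_2^2\big].
\]
The choice $G(Y)=Y\bx$ shows that $\|\E Y^2\|\leq b^2/4$ with $b=C^kK\sqrt{n/N}$.

Now let $g(y)=(|y|-b)_+$ and $G(Y)=g(Y)^q$. The divided difference formula gives $\|DG(Y)\|_2^2\leq2q^2n\tr g(Y)^{2q-2}$. The spectral projection $R=1(|Y|>b)$ satisfies $\E R\leq1/4$, so for $M=\E G(Y)$,
\[
\|M\|_2^2=\E\tr MRG(Y)\leq\tfrac12\|M\|_2\big(\E\tr g(Y)^{2q}\big)^{1/2}.
\]
Consequently,
\[
\tfrac34\E\tr g(Y)^{2q}\leq\Var G(Y)\leq Cq^2K^2\frac nN\E\big[\Lambda^2\tr g(Y)^{2q-2}\big].
\]
By H\"older's inequality, $(\E\frac1n\tr g(Y)^{2q})^{1/(2q)}\leq C^kqK\sqrt{n/N}$. Since $n^{1/(2q)}\leq2$ and $\|Y\|\leq b+\|g(Y)\|$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm-edge}}\label{sec-edge}
We now assume (A1), (A2), (M2) and (N). Let $\mu_{sc}$ be the semicircle law on $[-2,2]$ and $\mathfrak m_k$ its $k$-th moment.

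\subsection{Estimates for the Moments}
\begin{lemma}\label{lem-moments}
There are $c,C>0$ with $\|\E H^k-\mathfrak m_k\|\leq C^kN^{-c}$ for $k\leq\log N$. The same holds for a bounded multiple of a principal submatrix of $H$, provided that it satisfies~(N). The constants depend on the submatrix only through that bound and the constants in~(N).
\end{lemma}

\begin{proof}
The argument is the same for submatrices, where we keep the original labels. Let $\tau>0$ be small. Cut $\{1,\dots,N\}$ into $m\leq N^\tau+1$ consecutive intervals of length $r=\lceil N^{1-\tau}\rceil$, of which the last may be shorter. For an unordered pair $B$ of interval numbers, let $H_B$ be the corresponding symmetric block of $H$, so that $H=\sum_BH_B$. Put
\[
H_B'=\sum_{d(B,B')\leq2}H_{B'},\qquad H_B''=\sum_{d(B,B')\leq4}H_{B'}.
\]
The entries of $H_B$ and $H-H_B'$ are at distance at least $r$, and so are those of $H_B'$ and $H-H_B''$. Let $P_B$ project onto the intervals whose number is within $4$ of an element of $B$. The matrices $H_B,H_B',H_B''$ are supported in the range of $P_B$, and $\sum_BP_B\leq Cm$.

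Fix $1\leq k\leq\log N$ and write $M_i=\E H^i$. Let $\omega$ be the maximum of $\|H_B\|$, $\|H_B'\|$, $\|H_B''\|$ and $\|P_B(H^i-M_i)P_B\|$ over all $B$ and $i\leq k$. By Lemma~\ref{lem-blocks}, $\omega$ is at most $C^kN^{-\tau/2+o(1)}$ in $L^{2\lceil\log N\rceil}$. For unit vectors $\bx,\by$, telescoping gives
\begin{align*}
\E\langle\bx,H^{k+1}\by\rangle={}&\sum_B\E\langle H_B\bx,(H-H_B')^k\by\rangle\\
&+\sum_{i+j=k-1}\sum_B\E\langle\bx,H_BH^iH_B'(H-H_B')^j\by\rangle.
\end{align*}
By (A1), \eqref{cov} and~\eqref{norm-moments}, the first sum is at most $C^km^2\rho(r)$ in modulus. We modify each term of the second sum in four steps.
\begin{itemize}
\item[(i)] Replace $H^i$ by $M_i$, and $(H-H_B')^j$ by $(H-H_B'')^j$.
\item[(ii)] Factor the expectation into $\langle\bx,\E[H_BM_iH_B']\,\E[(H-H_B'')^j]\by\rangle$.
\item[(iii)] Replace $\E(H-H_B'')^j$ by $M_j$.
\item[(iv)] Replace $H_B'$ by $H$.
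\end{itemize}
By~\eqref{cov}, steps (ii) and (iv) cost $C^k\rho(r)$ per term. For the other two, put $\Lambda=C(1+\|H\|)$ and $b_B=\sum_{l=0}^k\|P_BH^l\by\|_2$. For $\Delta\in\{H_B',H_B''\}$, telescoping again shows
\[
\|((H-\Delta)^j-H^j)\by\|_2\leq\Lambda^k\omega b_B,\qquad\|P_B(H-\Delta)^j\by\|_2\leq2\Lambda^kb_B.
\]
Each error in (i) and (iii) therefore carries three factors $\omega$ and the factor $\|P_B\bx\|_2b_B$, and all other factors are at most $C^k\Lambda^k$. By Cauchy--Schwarz, $\sum_B\|P_B\bx\|_2b_B\leq Ckm\Lambda^k$. H\"older's inequality bounds the total of these errors by $C^kmN^{-3\tau/2+o(1)}$. If $\tau$ is so small that $2\tau<s(1-\tau)$, we conclude that
\[
\Big\|M_{k+1}-\sum_{i+j=k-1}\cS[M_i]M_j\Big\|\leq C^kN^{-c}.
\]
Compare this with $\mathfrak m_{k+1}=\sum_{i+j=k-1}\mathfrak m_i\mathfrak m_j$, using (N) and $\|\cS[M]\|\leq C\|M\|$. The errors $e_k=\|M_k-\mathfrak m_k\|$ satisfy $e_0=e_1=0$ and $e_{k+1}\leq C^kN^{-c}+\sum_{i<k}C^{k-i}e_i$. The claim follows by induction, with a larger $C$.
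\end{proof}

Next, we delete a few rows and columns to create gaps. Fix $0<\tau<1/4$ and set from now on
\[
r=\lceil N^{1-2\tau}\rceil,\qquad h=\lceil N^\tau\rceil.
\]
Cut $\{1,\dots,N\}$ into consecutive intervals of length $r$, and delete those whose number lies in a given residue class modulo $h$. At most $CN^{1-\tau}$ indices are deleted. The remaining set $V$ is a union of intervals $I_1,\dots,I_m$ of length at most $CN^{1-\tau}$, with mutual distances larger than $r$. A unit eigenvector of $H$ has squared norm at most $1/h$ on the deleted set for one of the $h$ classes. Hence the principal submatrices $H_V$ satisfy
\begin{equation}\label{gaps}
(1-2h^{-1/2})\|H\|\leq\max_V\|H_V\|\leq\|H\|.
\end{equation}
By~\eqref{flat}, each $H_V$ satisfies (N). \emph{For the rest of this section, $H$ stands for $H_V$, acting on $\R^V$.} All estimates are uniform in $V$.

Let $P_i$ be the coordinate projection onto $I_i$, let $P_J=\sum_{i\in J}P_i$, and put $\ell=\lceil\log^2N\rceil$. We call a realization of $H$ \emph{regular} if $\|H\|\leq C_0$ and
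\[
\|P_J(H^k-\mathfrak m_k)P_J\|\leq N^{-c_1}\qquad\text{for all }k\leq\sqrt{\log N}\text{ and }|J|\leq\ell+1.
\]
For small $c_1>0$, this holds w.v.h.p. Indeed, Lemmas~\ref{lem-blocks} and~\ref{lem-moments} apply to every pair of intervals, and $\|P_JMP_J\|\leq|J|\max_{i,j}\|P_iMP_j\|$. By polynomial approximation, every fixed continuous function $g$ satisfies
\begin{equation}\label{regular}
\max_{|J|\leq\ell+1}\Big\|P_J\Big(g(H)-\int g\,d\mu_{sc}\Big)P_J\Big\|=o(1),
\end{equation}
uniformly over regular $H$. Taking $g\geq0$ supported in $[2-\epsilon,2]$ proves the lower bound in Theorem~\ref{thm-edge}(a).

\subsection{Outliers under a Random Cut}
In this subsection, $H$ is a fixed regular matrix and all estimates are uniform in $H$. Let $0<p<1$, and let $\pi$ be the Bernoulli law on $\{0,1\}$ with mean $p$. Take independent variables $\eta_1,\dots,\eta_m$ with law $\pi$, independent of $W$, and set $P=\sum_i\eta_iP_i$.

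A \emph{kernel} is a symmetric function $y:\{0,1\}^2\to\R$. We also view it as an integral operator on $L^2(\pi)$, with norm $\|y\|$, eigenvalues $y_1,y_2$ and orthonormal eigenfunctions $\phi_1,\phi_2$. Define $d_y(x)=\int y(x,x')^2\pi(dx')$ and
\begin{equation}\label{bethe}
y\circ H=\sum_{i,i'}y(\eta_i,\eta_{i'})P_iHP_{i'}=\sum_{j=1}^2y_j\phi_j(P)H\phi_j(P),\qquad\cB_y=1+d_y(P)-y\circ H.
\end{equation}
The matrix $\cB_y$ is a dense analogue of the Bethe Hessian of~\cite{SKZ}. For $\lambda>1$, write $\theta(\lambda)=\lambda+\lambda^{-1}$, and let $n(\lambda)$ be the number of eigenvalues of $H$ of modulus larger than $\theta(\lambda)$. We first show that negative eigenvalues of $\cB_y$ must come from outliers of $H$.

\begin{lemma}\label{lem-count}
Let $\lambda>1$, $\gamma>0$ and $\|y\|<1/\lambda$. Then, w.v.h.p.\ in $\eta$, the matrix $\cB_y$ has at most $2n(\lambda)$ eigenvalues below $-\gamma$.
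\end{lemma}

\begin{proof}
We treat matrices depending on $\eta$ as multiplication operators on $\cH=L^2(\pi^{\otimes m};\R^V)$.

\step{Step 1: A projection}
Expand $\psi\in\cH$ orthogonally as $\psi=\sum_J\psi_J\prod_{i\in J}(\eta_i-p)$ with $\psi_J\in\R^V$. Let $\cH_k$ be the subspace on which only sets with $|J|\leq k$ occur. Define an orthogonal projection $\Pi$ by $(\Pi\psi)_J=P_J\psi_J$. Equivalently, $\Pi^\perp=1-\Pi=\sum_iP_i\E_i$, where $\E_i$ integrates out $\eta_i$. From the second description,
\begin{equation}\label{projection}
\sum_{j=1}^2\phi_j(P)\Pi^\perp\phi_j(P)=1,\qquad\Pi^\perp(P-p)\Pi^\perp=0.
\end{equation}
From the first description and~\eqref{regular},
\begin{equation}\label{compress}
\Pi g(H)\Pi=\Pi\int g\,d\mu_{sc}+o(1)\qquad\text{in norm on }\cH_{\ell+1}.
\end{equation}

\step{Step 2: Positivity in low degree}
Let $\widetilde H$ be obtained by applying to $H$ the function that clips its argument to $[-\theta(\lambda),\theta(\lambda)]$. Define $\widetilde\cB$ by~\eqref{bethe} with $\widetilde H$ in place of $H$. Since $\rank(\cB_y-\widetilde\cB)\leq2n(\lambda)$, it suffices to show that $\widetilde\cB\geq-\gamma$ w.v.h.p. We have
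\[
R_j:=1+y_j^2-y_j\widetilde H\geq(1-|y_j|\lambda)(1-|y_j|/\lambda)>0,\qquad\int\frac{\mu_{sc}(dx)}{1+y_j^2-y_jx}=1.
\]
By~\eqref{compress}, $\|R_j^{-1/2}\Pi R_j^{-1/2}\|=\|\Pi R_j^{-1}\Pi\|\leq1+o(1)$ on $\cH_{\ell+1}$. Thus $R_j-\Pi\geq-o(1)$ on this space. Since $\sum_jy_j^2\phi_j^2=d_y$, the first identity in~\eqref{projection} gives
\[
\widetilde\cB=\sum_{j=1}^2\phi_j(P)(R_j-\Pi)\phi_j(P).
\]
As $\phi_j(P)$ maps $\cH_\ell$ to $\cH_{\ell+1}$, the quadratic form of $\widetilde\cB$ on $\cH_\ell$ is at least $-o(1)$.

\step{Step 3: From forms to probabilities}
Choose a constant $\Lambda\geq\sup_\eta\|\widetilde\cB\|$ and put $A=\Lambda-\widetilde\cB\geq0$. The compression of $A$ to $\cH_\ell$ has norm at most $\Lambda+o(1)$, and $A$ raises the degree by at most two. For $k=\lfloor\ell/2\rfloor$, we apply $A^k$ to the standard basis vectors $\mathbf e_a\in\cH_0$ and get
\[
\E_\eta\tr A^{2k}=\sum_{a\in V}\|A^k\mathbf e_a\|_{\cH}^2\leq N(\Lambda+o(1))^{2k}.
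\]
Hence $\P_\eta(\|A\|>\Lambda+\gamma)\leq Ne^{-c\ell}$, as required.
\end{proof}

The kernels that describe a principal submatrix and its complement are
\[
\chi_1(x,x')=xx',\qquad\chi_2(x,x')=1-xx'.
\]
The eigenvalues of $\chi_1$ are $p$ and $0$. Those of $\chi_2$ are the roots of $\mu^2-(1-p)\mu-p(1-p)$. In both cases, there is exactly one positive eigenvalue, and it is strictly largest in modulus. Its eigenfunction can be chosen nonnegative, and is then positive at $x=1$.

\begin{definition}
A kernel $y$ is \textbf{admissible} for $\lambda>1$ if $y=\chi/(\lambda\|\chi\|)$, where $\chi\in\{\chi_1,\chi_2\}$ and $\lambda^2\|\chi\|>1$.
\end{definition}

In this case, the pointwise square $z(x,x')=y(x,x')^2$ satisfies
\begin{equation}\label{supercritical}
\|z\|=(\lambda^2\|\chi\|)^{-1}<1.
\end{equation}

\begin{lemma}\label{lem-gap}
Let $y$ be admissible for $\lambda$, and let $1<\lambda'<\lambda$. For sufficiently small $\gamma>0$, w.v.h.p.\ the matrix $\cB_y$ has at most $2n(\lambda')$ eigenvalues below $\gamma$.
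\end{lemma}

\begin{proof}
By~\eqref{supercritical}, the function $g=\sum_{k\geq0}z^k\mathbf 1\geq1$ is well defined and satisfies $g-zg=1$. Put $b=(1+\delta g)^{1/2}$ and $\widetilde y(x,x')=b(x)y(x,x')b(x')$. Then $d_{\widetilde y}=b^2(d_y+\delta zg)$, so
\[
b(P)^{-1}\cB_{\widetilde y}\,b(P)^{-1}=\cB_y+(b^{-2}-1+\delta zg)(P)=\cB_y-\delta+O(\delta^2).
\]
Fix $\delta>0$ so small that the right-hand side is at most $\cB_y-\delta/2$ and $\|\widetilde y\|<1/\lambda'$. By Lemma~\ref{lem-count} and $b\geq1$, w.v.h.p.\ the left-hand side is at least $-\delta/4$ on a subspace of codimension at most $2n(\lambda')$. This proves the claim for $\gamma\leq\delta/4$.
\end{proof}

Conversely, an outlier of $H$ is visible in every admissible part, and the directions in which different parts see it overlap. Let $f_\gamma(x)=(1-|x|/\gamma)_+$.

\begin{lemma}\label{lem-overlap}
Let $y,y'$ be admissible for $\lambda$, possibly equal, and let $\gamma>0$ be sufficiently small. There are $c,\delta>0$ such that every unit eigenvector $\bv$ of $H$ with eigenvalue within $\delta$ of $\theta(\lambda)$ satisfies
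\[
\E_\eta\langle\bv,f_\gamma(\cB_y)f_\gamma(\cB_{y'})\bv\rangle\geq c.
\]
\end{lemma}

\begin{proof}
We compute the limit of the left-hand side on a Fock space. The factorization in Step~3 is of the kind used in~\cite{Lehner}.

\step{Step 1: The model}
Let $\mathcal F=\bigoplus_{k\geq1}L^2(\pi^{\otimes k})$. Let $\widehat P$ be multiplication by the first variable, and let $\widehat\Pi^\perp=1-\widehat\Pi$ average over the first variable. For a kernel $y$, define
\[
(L_y\psi)(x_1,\dots,x_{k+1})=y(x_1,x_2)\psi(x_2,\dots,x_{k+1}).
\]
Write $L$ for the isometry obtained from $y\equiv1$, and $\mathbf 1$ for the constant function in the first summand. Set
\[
\widehat H=L+L^*+\lambda\langle\mathbf 1,\cdot\rangle\mathbf 1,\qquad\widehat\bv=\sqrt{1-\lambda^{-2}}\sum_{k\geq0}\lambda^{-k}L^k\mathbf 1.
\]
Then $\widehat\bv$ is a unit vector with $\widehat H\widehat\bv=\theta(\lambda)\widehat\bv$ and $\widehat\Pi\widehat\bv=0$.

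\step{Step 2: Comparison}
Suppose that $H\bv=\theta'\bv$. We claim that, for each fixed noncommutative polynomial $Q$,
\begin{equation}\label{comparison}
\E_\eta\langle\bv,Q(H,P)\bv\rangle=\langle\widehat\bv,Q(\widehat H,\widehat P)\widehat\bv\rangle+O(|\theta'-\theta(\lambda)|)+o(1).
\end{equation}
Let $U_0=1$, $U_1=x$, $U_{k+1}=xU_k-U_{k-1}$ be the orthogonal polynomials of $\mu_{sc}$, and put $Z=P-p$. Using $Z^2=p(1-p)+(1-2p)Z$, we can write $Q$ as a linear combination of powers of $H$ and of words
\[
H^j\,ZU_{k_1}(H)Z\cdots U_{k_n}(H)Z\,H^{j'},\qquad n\geq0,\quad k_1,\dots,k_n\geq1.
\]
The same expansion holds in the model. For powers of $H$, \eqref{comparison} is clear. In the other words, the outer powers act on $\bv$ as scalars. The constant function $\bv\in\cH$ lies in $\ker\Pi$. By~\eqref{projection}, $Z$ maps $\ker\Pi$ into $\operatorname{ran}\Pi$. By~\eqref{compress}, $U_k(H)$ maps $\operatorname{ran}\Pi\cap\cH_\ell$ into $\ker\Pi$ up to an error $o(1)$, for each fixed $k\geq1$. Thus $ZU_{k_1}(H)\cdots Z\bv$ is within $o(1)$ of $\operatorname{ran}\Pi$, and its inner product with $\bv$ is $o(1)$.

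In the model, the same argument gives exactly zero. Indeed, $\widehat\Pi^\perp(\widehat P-p)\widehat\Pi^\perp=0$. Any $\psi\in\operatorname{ran}\widehat\Pi$ satisfies $L^*\psi=0$ and $\langle\mathbf 1,\psi\rangle=0$, so that $U_k(\widehat H)\psi=L^k\psi\in\ker\widehat\Pi$ for $k\geq1$. This proves~\eqref{comparison}.

\step{Step 3: The null vector}
Substitute $\widehat H,\widehat P$ into the second expression for $y\circ H$ in~\eqref{bethe}. Since $L_y^*L_y=d_y(\widehat P)$, this gives
\[
\widehat\cB_y=(1-L_y)^*(1-L_y)-\lambda y,
\]
where $y$ acts on the first summand of $\mathcal F$. We have $\|L_y^k\|^2=\|z^k\mathbf 1\|_\infty\leq C\|z\|^k$, so $1-L_y$ is invertible by~\eqref{supercritical}. As $y$ has only one positive eigenvalue, the spectral subspace of $\widehat\cB_y$ for $(-\infty,\gamma]$ has dimension at most one if $\gamma$ is small.

Let $\phi\geq0$ be the eigenfunction with $\lambda y\phi=\phi$, and put $\psi=\sum_{k\geq0}L_y^k\phi$. Then $\widehat\cB_y\psi=(1-L_y^*)\phi-\lambda y\phi=0$. Hence $f_\gamma(\widehat\cB_y)$ is the orthogonal projection onto $\psi$. Defining $\phi',\psi'$ from $y'$ in the same way, we obtain
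\[
\langle\widehat\bv,f_\gamma(\widehat\cB_y)f_\gamma(\widehat\cB_{y'})\widehat\bv\rangle=\frac{\langle\widehat\bv,\psi\rangle\langle\psi,\psi'\rangle\langle\psi',\widehat\bv\rangle}{\|\psi\|^2\|\psi'\|^2}>0.
\]
Positivity holds because all three functions are nonnegative and their first components are positive at $x=1$. Finally, approximate $f_\gamma$ uniformly by a polynomial on a fixed interval containing all the spectra, and apply~\eqref{comparison}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-edge}(a)}
From now on, both $W$ and $\eta$ are random. For fixed $\eta$, the matrices $\chi_1\circ H=PHP$ and $\chi_2\circ H=H-PHP$ depend on sets of entries at distance at least $r$.

Choose $p=2/3$, so that $\|\chi_1\|=\|\chi_2\|=2/3$. Fix $\lambda_0>\sqrt{3/2}$ and let $\lambda_0\leq\lambda'<\lambda$. Both $y=\chi_1/(\lambda p)$ and $y'=\chi_2/(\lambda p)$ are admissible for $\lambda$. For small $\gamma$, put $F=f_\gamma(\cB_y)^2$ and $F'=f_\gamma(\cB_{y'})^2$. Lemma~\ref{lem-gap} gives
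\begin{equation}\label{upper}
\E(\tr F+\tr F')\leq4\,\E n(\lambda')+O(N^{-D}).
\end{equation}
Take $\delta$ from Lemma~\ref{lem-overlap}, and let $n_\delta$ count the eigenvalues of $H$ within $\delta$ of $\theta(\lambda)$. We have $\tr FF'=\|f_\gamma(\cB_y)f_\gamma(\cB_{y'})\|_2^2$. Keeping only the diagonal entries in an eigenbasis of $H$ and using Jensen's inequality, we get
\begin{equation}\label{lower}
\E n_\delta\leq C\,\E\tr FF'+O(N^{-D}).
\end{equation}
On the other hand, $0\leq F,F'\leq1$, so for fixed $\eta$ the bound~\eqref{cov} yields
\begin{equation}\label{decouple}
\E_W\tr FF'\leq\big(\|\E_WF\|+\rho(r)\big)\E_W(\tr F+\tr F').
\end{equation}

It remains to bound $\|\E_WF\|$. Let $H'=p^{-1/2}PHP$. The matrix $\cB_y$ equals $1$ on $\ker P$ and $(\theta(\lambda\sqrt p)-H')/(\lambda\sqrt p)$ on $\operatorname{ran}P$. Fix $b$ with $2<b<\theta(\lambda_0\sqrt p)$. For small $\gamma$, it follows that $F\leq(H'/b)^{2k}$ for every $k\geq1$. Moreover, $\E_WH'^2=p^{-1}P\cS[P]P$, and by~\eqref{flat},
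\[
\cS[P]-p\cS[1]=\sum_i(\eta_i-p)\cS[P_i],\qquad\sigma^2:=\sum_i\|\cS[P_i]\|^2\leq CN^{-\tau}.
\]
By the matrix Hoeffding inequality~\cite[Thm.~1.3]{Tropp}, the norm of this sum of independent centered matrices exceeds $t$ with probability at most $2Ne^{-t^2/(8\sigma^2)}$. Thus, w.v.h.p.\ in $\eta$, the matrix $H'$ satisfies (N) on $\operatorname{ran}P$. For such $\eta$, Lemma~\ref{lem-moments}, with $k$ a small multiple of $\log N$, gives
\[
\|\E_WF\|\leq b^{-2k}(4^k+C^{2k}N^{-c})\leq N^{-c_2}.
\]
The exponent $c_2>0$ depends on $\lambda_0$, but not on $\lambda$ or $\lambda'$. We decrease it so that also $\rho(r)\leq N^{-c_2}$.

Now~\eqref{upper}--\eqref{decouple} show that $\E n_\delta\leq CN^{-c_2}\E n(\lambda')+O(N^{-D})$. The same holds for $-H$. For any $\lambda''>\lambda'$, finitely many such windows cover $[\theta(\lambda''),C_0]$, and therefore
\[
\E n(\lambda'')\leq C(\lambda',\lambda'')N^{-c_2}\E n(\lambda')+O(N^{-D}),\qquad\lambda_0\leq\lambda'<\lambda''.
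\]
Starting from $n(\lambda_0)\leq N$, we iterate this $\lceil(D+1)/c_2\rceil$ times with small increments. This gives $\E n(\lambda)=O(N^{-D})$ for every $\lambda>\lambda_0$. Since $\theta(\sqrt{3/2})=5/\sqrt6$, the claim follows from~\eqref{gaps} and a union bound over $V$.\qed

\subsection{Proof of Theorem~\ref{thm-edge}(b)}
Here we use a large part of the matrix to predict the entries of a small principal submatrix. Put $\epsilon_N=N^{1-2s(1-2\tau)}$, so that $N\rho(r)^2\leq C\epsilon_N$.

Fix $\lambda>1$. Since $\|\chi_2\|\to1$ as $p\to0$, we can choose $p$ with $\kappa:=(\lambda\|\chi_2\|)^{-1}<1$. Then $y=\kappa\chi_2$ is admissible for $\lambda$, and $d_y\leq\kappa^2$. For small $t>0$, let $a=t^{3/2}$ and $\widetilde y=(1+a)y-t\chi_1$. If $\phi$ is the normalized top eigenfunction of $y$, first-order perturbation theory gives
\[
\|\widetilde y\|=\lambda^{-1}-t\langle\phi,\chi_1\phi\rangle+O(t^{3/2})<\lambda^{-1}.
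\]
As $y$ and $\chi_1$ have disjoint supports,
\[
\cB_{\widetilde y}=(1+a)\cB_y+tPHP-a+a(1+a)d_y(P)+t^2pP.
\]
The last three terms sum to at most $-a(1-\kappa^2)+O(t^2)$. We can therefore fix $t<1$, then $\lambda_+>\lambda$ with $\|\widetilde y\|<1/\lambda_+$, and then $\gamma>0$ so small that Lemma~\ref{lem-overlap} applies and
\begin{equation}\label{tilt}
\cB_{\widetilde y}\leq(1+a)\cB_y+tPHP-4\gamma.
\end{equation}

Let $\Omega$ be the event that $\cB_y$ has an eigenvalue in $(-\infty,\gamma]$. On $\Omega$, let $F$ be the corresponding spectral projection divided by its rank, and set $F=0$ otherwise. If $\|H\|\leq\theta(\lambda_+)$, then $\cB_{\widetilde y}\geq-\gamma$ by Lemma~\ref{lem-count}, up to an event of probability $O(N^{-D})$. If $\Omega$ also occurs, testing~\eqref{tilt} against $F$ gives $\tr FPHP\geq\gamma/t$. Since always $|\tr FPHP|\leq\|H\|$,
\[
\E\tr FPHP\geq c\,\P(\Omega)-C\,\P(\|H\|>\theta(\lambda_+))-O(N^{-D}).
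\]
Given $\eta$, the matrix $F$ is a function of $H-PHP$ with $\|F\|_2\leq1_\Omega$. The matrix $PHP$ is centered, with variance at most $CN$. By~\eqref{cov}, $\E\tr FPHP\leq C\sqrt{\epsilon_N\P(\Omega)}$, and hence
\[
\P(\Omega)\leq C\,\P(\|H\|>\theta(\lambda_+))+C\epsilon_N.
\]
By Lemma~\ref{lem-overlap} with $y'=y$, we have $\P_\eta(\Omega)\geq c$ whenever $H$ is regular and has an eigenvalue within $\delta$ of $\theta(\lambda)$. Applying this to $-H$ as well, we conclude that for every $\lambda>1$ there are $\delta>0$ and $\lambda_+>\lambda$ with
\begin{equation}\label{descent}
\P\big(\big|\|H\|-\theta(\lambda)\big|\leq\delta\big)\leq C\,\P(\|H\|>\theta(\lambda_+))+C\epsilon_N.
\end{equation}

Let $\theta_*$ be the infimum of all $x\geq2$ for which $\P(\|H\|>x)=O(\epsilon_N)$ uniformly in $V$. It is finite by Theorem~\ref{thm-bounded}. If $\theta_*>2$, then~\eqref{descent} with $\theta(\lambda)=\theta_*$ gives $\P(\|H\|>\theta_*-\delta)=O(\epsilon_N)$, a contradiction. So $\theta_*=2$. By~\eqref{gaps} and a union bound over $V$, the norm of the original matrix exceeds $2+\epsilon$ with probability at most $Ch\epsilon_N\leq CN^{1-2s+(4s+1)\tau}$. It remains to choose $\tau$ small.\qed

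\section{Proof of Theorem~\ref{thm-example}}\label{sec-example}
Write $\theta=\lambda+\lambda^{-1}$ with $1<\lambda<\sqrt{3/2}$, and put $\vartheta=\lambda/\sqrt N$. We use the $\mathbb Z_2$ synchronization model
\[
W_{ab}=W_{ba}=\sigma_a\sigma_bZ_{ab},\qquad a\leq b.
\]
All $\sigma_a$ and $Z_{ab}$ are independent signs. The $\sigma_a$ and $Z_{aa}$ are centered, while $\E Z_{ab}=\vartheta$ for $a<b$. Averaging over $\sigma$ and the diagonal shows that the entries of $W$ are centered and uncorrelated. Being signs, they are pairwise independent, and $\E H^2=1$.

Conjugation by $\mathrm{diag}(\sigma)$ turns $H$, up to an error $o(1)$ in norm, into a standard Wigner matrix with bounded entries plus $\lambda$ times a deterministic rank-one projection. For $\lambda>1$, the norm of such a matrix converges to $\lambda+\lambda^{-1}$ in probability, also if the entry distribution depends on $N$ (see~\cite[Thm.~2.7]{KY}). Since all distances are at most $2N$, it only remains to show that $\rho(1)\leq CN^{-1/2}$.

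\step{Step 1: Choosing the smaller side}
Let $S,S'$ be disjoint sets of labels. Ignoring the diagonal, we view them as graphs on $\{1,\dots,N\}$. Terpai's theorem~\cite{Terpai} states that the spectral radii of a graph on $N$ vertices and of its complement sum to at most $4N/3$. We may thus assume that the adjacency matrix $A$ of $S$ satisfies $\|A\|\leq2N/3$.

Let $\mathcal T$ be the operator $g(\sigma)\mapsto\E[g(\sigma)|W_S]$ on centered functions in $L^2$. Given $\sigma$, the families $W_S$ and $W_{S'}$ are independent. For centered $f(W_S)$ and $f'(W_{S'})$, this gives
\[
|\E ff'|=\big|\E\big[f\,\E[f'|\sigma]\big]\big|\leq\|\mathcal T\|\,\|f\|_{L^2}\|f'\|_{L^2}.
\]
For nonempty $J\subset\{1,\dots,N\}$, let $\sigma_J=\prod_{a\in J}\sigma_a$ and $h_J=\mathcal T\sigma_J$. Multiplying $\sigma$ by a fixed sign vector $\xi$ preserves the joint law and multiplies $h_J$ by $\xi_J$. Hence the $h_J$ are orthogonal, and $\|\mathcal T\|^2=\max_J\E h_J^2$.

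\step{Step 2: Comparison with percolation}
We follow the information-percolation method of Abbe and Boix~\cite{AB} and Polyanskiy and Wu~\cite{PW}. Consider an edge $ab$ of $S$, and replace the observation $W_{ab}$ by one that reveals $\beta=\sigma_a\sigma_b$ with probability $\vartheta^2$ and nothing otherwise. This does not decrease $\E h_J^2$. To see this, condition on the other observations and let $\mu$ be the conditional mean of $\beta$. The conditional expectation of $\sigma_J$ given $\beta$ is affine in $\beta$, so it suffices to compare the variances of the two posterior means of $\beta$. These are, respectively,
\[
\frac{\vartheta^2(1-\mu^2)^2}{1-\vartheta^2\mu^2}\leq\vartheta^2(1-\mu^2).
\]
After all edges have been replaced, the revealed edges form a bond percolation on $S$ with parameter $\vartheta^2$. The posterior mean of $\sigma_J$ is $\pm1$ on the event $\mathcal E_J$ that every open cluster contains an even number of points of $J$, and it is zero otherwise. Thus $\E h_J^2\leq\P(\mathcal E_J)$. We may assume that $|J|$ is even.

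\step{Step 3: Estimates}
We have $\vartheta^2\|A\|\leq2\lambda^2/3<1$, and $(A^k)_{ab}\leq N\|A\|^{k-2}$ for $k\geq2$. The expected number of open paths between two distinct vertices $a,b$ is therefore at most
\[
\sum_{k\geq1}\vartheta^{2k}(A^k)_{ab}\leq C_1/N.
\]
On $\mathcal E_J$, the points of $J$ can be joined in pairs by open paths. A choice of minimal total length is edge-disjoint, since two paths with a common edge could be re-paired and shortened. A union bound over pairings and edge-disjoint paths gives
\[
\P(\mathcal E_J)\leq(C_1|J|/N)^{|J|/2}.
\]
For $|J|\leq N/(2C_1)$, this is at most $C_1|J|2^{1-|J|/2}/N\leq C/N$.

For larger $J$, we use that no point of $J$ is isolated on $\mathcal E_J$. Each vertex is isolated with probability at least $(1-\vartheta^2)^N\geq c$, and the indicators of two such events have covariance at most $\vartheta^2$. Chebyshev's inequality gives $\P(\mathcal E_J)\leq C/|J|+C\vartheta^2\leq C/N$. Hence $\|\mathcal T\|^2\leq C/N$, which completes the proof.\qed

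\end{document}
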